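# Null Space Classification of Gaussian Classes With a Common Unknown Spectrum

Claude

*Autonomous unpublished manuscript*

***Abstract*—The progressive version of principal component null space analysis (PCNSA) classifies a query using only the class means and the ordered eigenvectors of the class covariance matrices. We ask how close to the Bayes error $P^*$ any such classifier can come, for two equally likely Gaussian classes in $\mathbb R^L$ with a common unknown spectrum. If the Fisher separation of the means is bounded, comparing geometric means of the nested null space distances gives error $O(\sqrt{P^*}\log^{L-1}(1/P^*))$, uniformly over all eigenvectors and eigenvalues. For $L\ge4$, the square root cannot be improved. If at most $m$ eigenvalues are small and the corresponding affine subspaces of the classes meet, we find the best exponent for every configuration of eigenvectors, together with a classifier that attains it. If the two $m$-dimensional null spaces are also linearly independent, the optimal loss relative to $P^*$ is of exact order $(\log R)^{r-1}$ over spectra with at most $r$ gaps and condition number at most $R$. In that setting, progressive-PCNSA searching the dimensions $1,\dots,m$, $m\ge2$, guarantees exactly the fraction $2/m$ of the Bayes exponent.**

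## I. Introduction

Vaswani and Chellappa [1] proposed to describe each class by an approximate null space (ANS), the span of its directions of least variance, and to measure the distance from a query to the class mean inside that space. The right ANS dimension is seldom evident. Their progressive-PCNSA algorithm therefore tries a range of dimensions and follows the one at which the winning class has the most decisive distance ratio.

This algorithm uses the *order* of the eigenvalues but never their values, so it needs no adjustment when noise levels change and the order is preserved. How much accuracy must a classifier with this property give up, and is the most decisive ratio the right statistic? We answer both questions for Gaussian classes with a common spectrum.

### A. Related Work

The error bounds in [1] concern a fixed ANS dimension, and the progressive algorithm is evaluated there only by experiment. For covariances of the form low rank plus white noise, Reboredo *et al.* [2] express the decay of the Bhattacharyya bound on the Bayes error through matrix ranks. Their formula corresponds to the one-gap case of Lemma 1 below. Huang, Qiu, and Calderbank [3] refine the bound using principal angles, and also bound the low-noise error of the nearest subspace classifier of known dimension. Sokolić *et al.* [4] give sufficient conditions under which a classifier built from wrong low-rank covariances has no error floor. These results treat particular classifiers and a single vanishing noise level. We allow every eigenvalue its own unknown scale and optimize over all classifiers.

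Nested subspaces, or flags, have been used for learning in [5] and [6]. We know of no earlier determination of the classification error attainable from flags alone.

Our criterion, the largest uniformly attainable power of the Bayes error, is the competitive minimax criterion of Feder and Merhav [7]. Their general test maximizes the likelihood divided by a power of the Bayes error, and our weighted rule is a closed-form counterpart of it. What is new here is the solution of the criterion for this problem. We also borrow the counting of error events by logarithmic scale from [8]. Our gap-adaptive rule combines Fisher's product of $p$-values [9] with the merging of rankings used in universal decoding [10].

### B. Problem Formulation

We work in the $L$-dimensional PCA space. The classes $C_1,C_2$ are equally likely, and class $i$ has the density $p_{i,\sigma}$ of $\mathcal N(\mu_i,\Sigma_i(\sigma))$, where

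$$\Sigma_i(\sigma)=\sum_{j=1}^L\sigma_j^2e_{i,j}e_{i,j}^T,\qquad 0<\sigma_1\le\dots\le\sigma_L, \tag{1}$$

and $(e_{i,j})_j$ is an orthonormal basis. The two classes thus share a spectrum, as in [1, Sec. IV-B]. The $M$-dimensional ANS and its distance are

$$N_i^M=\operatorname{span}\{e_{i,1},\dots,e_{i,M}\},\qquad d_i^M(x)=\Big(\sum_{j\le M}\big(e_{i,j}^T(x-\mu_i)\big)^2\Big)^{1/2}. \tag{2}$$

A classifier is a measurable partition $(\Omega_1,\Omega_2)$ of $\mathbb R^L$. It is *eigenvalue-free* if it does not depend on $\sigma$. It may depend in any way on the means and the ordered eigenvectors.

Let $P(E_i)$ be the error probability given class $i$, and let $P_e(\sigma)=(P(E_1)+P(E_2))/2$. The benchmark is the Bayes error for known $\sigma$,

$$P^*(\sigma)=\tfrac12\int\min(p_{1,\sigma},p_{2,\sigma}).$$

### C. Paper Organization

Section II defines three eigenvalue-free classifiers. Section III bounds their errors and gives converses valid for all eigenvalue-free classifiers. Section IV finds the exponent of progressive-PCNSA. Section V examines the assumptions, and Section VI concludes. The theorems are proved in the Appendix.

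## II. Eigenvalue-Free Null Space Classifiers

### A. Assumptions

Theorem 1 needs only the model (1). For the other theorems, fix $1\le m\le L$ and $\sigma_*\in(0,1]$, and assume the following.

1) *The flats meet.* Some point $x_0$ has $d_1^m(x_0)=d_2^m(x_0)=0$.
2) *At most $m$ eigenvalues are small.* The spectrum satisfies $\sigma_L\le1$, and $\sigma_j\ge\sigma_*$ for $j>m$. We call such spectra *admissible*.

Assumption 1 holds for every $m$ if the means are equal. It holds for arbitrary means if

$$N_1^m\cap N_2^m=\{0\}, \tag{3}$$

which is true for almost all pairs of eigenbases when $2m\le L$.

We write $\sigma_M=e^{-a_M}$ for $M\le m$. Then $a$ ranges over
$$\mathcal A=\{a\in\mathbb R^m:a_1\ge\dots\ge a_m\ge0\}.$$
Put $|a|=\sum_Ma_M$, and $a_j=0$ for $j>m$. When we construct a spectrum from $a$, we take $\sigma_j=1$ for $j>m$.

Unless stated otherwise, the constants in $\lesssim$, $\gtrsim$, and $\asymp$ may depend on the means, the eigenvectors, $m$, and $\sigma_*$. They never depend on the spectrum or the classifier.

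### B. Algorithms

1) **Geometric Mean Rule**: Choose the class that minimizes
$$G_i(x)=\prod_{M=1}^Ld_i^M(x). \tag{4}$$

2) **Weighted Rule**: For $0\le k,l\le m$, with $N_i^0=\{0\}$, define
$$g(k,l)=\dim(N_1^k+N_2^l),\qquad D(k)=g(k,k)-k,\qquad h_\xi(k)=k+\xi D(k).$$
Here $D(k)$ is the number of nonzero principal angles between $N_1^k$ and $N_2^k$. Suppose that $D$ is not identically zero. Let $\xi^*$ be the largest $\xi$ for which some $p\in[0,1]$ satisfies
$$g(k,l)\ge p\,h_\xi(k)+(1-p)\,h_\xi(l)\quad\text{for all }0\le k,l\le m. \tag{5}$$
Choose the class that minimizes
$$\prod_{M=1}^m d_i^M(x)^{w_M},\qquad w_M=h_{\xi^*}(M)-h_{\xi^*}(M-1). \tag{6}$$

3) **Gap-Adaptive Rule**: For a nonempty set $J=\{j_1<\dots<j_r\}\subseteq\{1,\dots,m\}$, with $j_0=0$, let
$$G_{i,J}(x)=\prod_{s=1}^r\min\{1,d_i^{j_s}(x)\}^{\,j_s-j_{s-1}},\qquad \psi_r(t)=t\sum_{n=0}^{r-1}\frac{\log^n(1/t)}{n!},$$
with $\psi_r(0)=0$. Choose the class that minimizes
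$$T_i(x)=\min_J\psi_{|J|}\big(G_{i,J}(x)\big). \tag{7}$$

Ties may be broken arbitrarily.

## III. Error Probability Without Eigenvalues

### A. Arbitrary Eigenvectors: A Square Root Law

Let $\Delta^2=(\mu_1-\mu_2)^T(\Sigma_1+\Sigma_2)^{-1}(\mu_1-\mu_2)$ be Fisher's separation. Bounded $\Delta$ is the regime in which linear discriminant analysis cannot achieve a small error, and null space methods are needed.

*Theorem 1:* For all means, eigenbases, and spectra in (1), the rule (4) satisfies

$$P_e\le C_L\,e^{\Delta^2/4}\,\sqrt{P^*}\,\big(\log(1/P^*)\big)^{L-1}, \tag{8}$$

where $C_L$ depends only on $L$.

*Proof:* See Appendix A.

### B. Given Eigenvectors: The Exact Exponent

For a function $f$ on $\{0,\dots,m\}$ with $f(0)=0$, write
$$f[a]=\sum_{M=1}^m\big(f(M)-f(M-1)\big)a_M.$$

*Lemma 1:* Under Assumptions 1 and 2, $P^*(\sigma)\asymp e^{-D[a]}$.

*Proof:* See Appendix B.

In particular, the Bayes error is bounded below if $D\equiv0$.

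*Theorem 2:* Suppose that Assumption 1 holds and $D\not\equiv0$.

a) For every admissible spectrum, the rule (6) satisfies
$$P_e\lesssim\big(1+\log(1/\sigma_1)\big)^{m-1}(P^*)^{\xi^*}.$$

b) For each $\xi>\xi^*$, there are $c,\eta>0$ such that every eigenvalue-free classifier satisfies
$$\sup_{\sigma\text{ admissible},\ \sigma_1\ge\varepsilon}\frac{P_e(\sigma)}{P^*(\sigma)^\xi}\ge c\,\varepsilon^{-\eta}\qquad(0<\varepsilon\le1).$$

c) We have $1/2\le\xi^*\le1$. Moreover, $\xi^*=1$ if and only if
$$\dim(N_1^M+N_2^{M-1})=\dim(N_1^{M-1}+N_2^M)\quad\text{for }M=1,\dots,m. \tag{9}$$

*Proof:* See Appendix C.

Three cases show the range of $\xi^*$. In the last two, the means are equal, $m=3$, and the eigenvectors of class 1 are the coordinate axes in their natural order.

*1) General Position:* Almost all pairs of eigenbases have $g(k,l)=\min(k+l,L)$. Then (9) holds, and no part of the Bayes exponent is lost.

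*2) A Cyclic Shift:* Let $L=3$, and let class 2 use the axes in the order $(3,1,2)$. Then $D(1)=D(2)=1$ and $g(1,2)=2$. At $(k,l)=(1,2)$ and $(1,0)$, condition (5) reads $\xi\le p$ and $p(1+\xi)\le1$. Hence $\xi(1+\xi)\le1$.

Now take $p=\xi$ with $\xi(1+\xi)=1$. The constraints with $k=l$ hold because $\xi\le1$. Those with $kl=0$ hold because $1-p<p$ and $ph_\xi(k)\le k$. All remaining ones have $g(k,l)=3\ge\max h_\xi$. Therefore
$$\xi^*=(\sqrt5-1)/2.$$

*3) The Worst Case:* Let $L\ge4$, and let class 2 use the order $(3,1,4,2,5,\dots,L)$. Then $D(1)=D(2)=D(3)=1$, $g(1,2)=2$, and $g(3,2)=3$. At $(1,2)$ and $(3,2)$, condition (5) gives $\xi\le p$ and $\xi\le1-p$. Thus $\xi^*=1/2$.

By Theorem 2b, *for $L\ge4$ no eigenvalue-free classifier satisfies (8) with a power of $P^*$ larger than $1/2$.* Excluding a null set of eigenbases does not change this conclusion. For fixed $\varepsilon$, the integral in the lower bound (17) is continuous in the eigenvectors, while the constant in (8) must not depend on them.

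### C. Independent Null Spaces: The Exact Logarithmic Loss

Under (3), we have $D(k)=k$ and $P^*\asymp e^{-|a|}=\sigma_1\cdots\sigma_m$. Here the loss can be determined up to a constant factor.

Call $M\le m$ a *gap* if $a_M-a_{M+1}>1$. Let $\mathcal S_r(\varepsilon)$ be the set of admissible spectra with $\sigma_1\ge\varepsilon$ and at most $r$ gaps. Their largest condition number is $R=\varepsilon^{-2}$.

*Theorem 3:* Suppose that (3) holds. For $1\le r\le m$ and $0<\varepsilon\le1$,

$$\inf\ \sup_{\sigma\in\mathcal S_r(\varepsilon)}\frac{P_e(\sigma)}{P^*(\sigma)}\asymp\big(1+\log(1/\varepsilon)\big)^{r-1}, \tag{10}$$

where the infimum is over eigenvalue-free classifiers, which may depend on $r$ and $\varepsilon$. The single rule (7) attains this order for all $r$ and $\varepsilon$.

*Proof:* See Appendix D.

One gap of unknown position and depth therefore costs only a constant factor. Each further gap costs a factor of order $\log R$.

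## IV. Comparison With Progressive-PCNSA

Consider the algorithm of [1, Sec. VI-B] with $M_{\rm low}=\ell$, $M_{\rm high}=m$, and new class detection switched off. Let $\rho_M=d_2^M/d_1^M$. Apart from ties, the algorithm chooses class 2 exactly when

$$\min_{\ell\le M\le m}\log\rho_M+\max_{\ell\le M\le m}\log\rho_M<0. \tag{11}$$

It thus decides by the *midrange* of the log ratios. Under (3), all weights in (6) are equal, so that rule decides by their *mean* over $1\le M\le m$.

For $\ell\le M\le m$ and $u\ge0$, define $b^{M,u}\in\mathcal A$ and $F(a)$ by

$$b_j^{M,u}=\max\big\{a_{\max(j,\ell)}-u,\ (a_M+u)\mathbf 1_{\{j\le M\}}\big\},\qquad F(a)=\min_{M,u}|b^{M,u}|.$$

*Theorem 4:* Under (3), for every admissible spectrum, progressive-PCNSA satisfies

$$e^{-F(a)}\lesssim P_e\lesssim(1+F(a))\,e^{-F(a)}. \tag{12}$$

If $k\le m$ of the $\sigma_j$ equal $\varepsilon$ and the others equal 1, then $e^{-F(a)}=\varepsilon^{\kappa}$, where

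$$\kappa=\begin{cases}0,&k<\ell,\\ \min\{2\ell,(k+1)/2\},&\ell\le k<m,\\ \min\{2\ell,m\},&k=m.\end{cases} \tag{13}$$

For $m\ge2$, the guaranteed fraction of the Bayes exponent, $\inf_{a\ne0}F(a)/|a|$, equals $2/m$ if $\ell=1$ and $0$ if $\ell>1$.

*Proof:* See Appendix E.

Formula (13) reflects two sources of error. The query may accidentally come very close to the wrong class in the smallest ANS searched, which caps the exponent at $2\ell$. A search that extends beyond the true dimension also admits an accident at dimension $k+1$, which roughly halves the exponent. Table I gives an example.

**TABLE I.** Exponent of $\varepsilon$ in the error, for the spectra in (13) with $m=7$, under (3)

| True null dimension $k$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| Bayes rule, and rules (6) and (7) | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
| Progressive-PCNSA, $\ell=1$ | 1 | 1.5 | 2 | 2 | 2 | 2 | 2 |
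| Progressive-PCNSA, $\ell=4$ | 0 | 0 | 0 | 2.5 | 3 | 3.5 | 7 |

The object recognition experiment in [1] uses $L=15$ and $M_{\rm high}=9$, so it lies outside (3).

## V. Role of the Assumptions

### A. Separated Means

Without a condition such as bounded $\Delta$ or Assumption 1, no positive power of $P^*$ need be attainable. Let $L=3$, $\mu_1=0$, and $\mu_2=(0,1,0)^T$, and let the classes use the axes in the orders $(1,2,3)$ and $(3,2,1)$.

For $\sigma=(\tau,\tau,1)$, thresholding $x_2$ shows that $P^*(\sigma)\le e^{-1/(8\tau^2)}$. For $\sigma'=(\varepsilon,1,1)$, Lemma 1 with $m=1$ gives $P^*(\sigma')\asymp\varepsilon$.

On the box $|x_1|,|x_2|\le\tau$, $|x_3|\le\varepsilon$, we have $p_{1,\sigma}\gtrsim\tau^{-2}$ and $p_{2,\sigma'}\gtrsim\varepsilon^{-1}$. Any classifier assigns at least half of this box to one class. Hence $P_e(\sigma)\gtrsim\varepsilon$ or $P_e(\sigma')\gtrsim\tau^2$. Taking $\varepsilon=e^{-1/\tau}$ and $\tau\to0$ rules out $P_e\lesssim(P^*)^\xi$ for every $\xi>0$.

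### B. Unequal Spectra

For an eigenvalue-free classifier, $P(E_i)$ depends only on the spectrum of class $i$. Our upper bounds therefore hold class by class when the spectra differ, with $P^*$ and $\Delta$ evaluated at that class's spectrum.

One cannot in general compete with the Bayes error of the unequal pair itself. If the classes have the same mean and eigenvectors, that error can be arbitrarily small. Yet the errors of a fixed classifier before and after exchanging the two spectra sum to 1.

## VI. Conclusions and Future Directions

For Gaussian classes with a common spectrum and bounded Fisher separation, ordered eigenvectors suffice to reach the square root of the Bayes error, up to logarithms. For $L\ge4$, no larger power can be guaranteed. Under Assumptions 1 and 2, the best power for given eigenvectors is determined by the integers $\dim(N_1^k+N_2^l)$. It is attained by a weighted geometric mean of the distances used in progressive-PCNSA.

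We have not shown that the logarithmic powers are sharp in Theorem 1, or in Theorem 2 when (3) fails. The constants are not optimized, the eigenvectors are treated as known, and we report no experiments. The effect of estimating the eigenvectors and the corresponding theory for new class detection remain open.

## Appendix: Proofs for Sections III and IV

Let $q_{i,\sigma}(x)=(x-\mu_i)^T\Sigma_i(\sigma)^{-1}(x-\mu_i)$. Since the spectrum is ordered,
$$d_i^M\le\sigma_M\sqrt{q_{i,\sigma}}. \tag{14}$$
We ignore the null set on which some $d_i^M$ vanishes.

### A. Proof of Theorem 1

Constants in this proof depend only on $L$.

*Reduction to a sum over spectra.* By (14),
$$p_{1,\sigma}G_1\le(2\pi)^{-L/2}q_{1,\sigma}^{L/2}e^{-q_{1,\sigma}/2}\lesssim1.$$
Let $\mathcal T$ be the set of ordered spectra $\tau$ with all $\log\tau_j\in\mathbb Z$. Given $x$, define $\tau\in\mathcal T$ by $\log\tau_M=\lceil\log d_2^M(x)\rceil$. Then $q_{2,\tau}(x)\le L$ and $\prod_M\tau_M\le e^LG_2(x)$, so $p_{2,\tau}(x)\gtrsim1/G_2(x)$.

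On the set $\{G_2\le G_1\}$, it follows that $p_{1,\sigma}(x)\lesssim p_{2,\tau}(x)$ for this $\tau$. Consequently,
$$P(E_1)\lesssim\sum_{\tau\in\mathcal T}\int\sqrt{p_{1,\sigma}\,p_{2,\tau}}.$$

Let $\theta_j$ be the logarithms of the singular values of $\Sigma_2(\tau)^{1/2}\Sigma_1(\sigma)^{-1/2}$, and put $\delta(\tau)=\sum_j|\theta_j|$. Evaluating the Gaussian integral and dropping the factor due to the means, which is at most 1, gives
$$\int\sqrt{p_{1,\sigma}p_{2,\tau}}\le\frac{(\det\Sigma_1(\sigma)\det\Sigma_2(\tau))^{1/4}}{\det\big(\tfrac12(\Sigma_1(\sigma)+\Sigma_2(\tau))\big)^{1/2}}=\prod_j(\cosh\theta_j)^{-1/2}\asymp e^{-\delta(\tau)/2}.$$

*Comparison of spectra.* Let $s(\cdot)$ denote the vector of decreasing singular values. The Gel'fand–Naimark theorem [11, Th. III.4.5] states that, for invertible $S$ and $T$, the vector $\log s(ST)-\log s(T)$ is majorized by $\log s(S)$. In particular,
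$$\|\log s(ST)-\log s(T)\|_1\le\|\log s(S)\|_1.$$
Put $t(\tau)=\sum_j|\log(\tau_j/\sigma_j)|$ and $\delta_0=\delta(\sigma)$. We apply the inequality twice.

- With $S=\Sigma_2(\tau)^{1/2}\Sigma_1(\sigma)^{-1/2}$ and $T=\Sigma_1(\sigma)^{1/2}$, it gives $\delta(\tau)\ge t(\tau)$.
- With $S=\Sigma_2(\sigma)^{1/2}\Sigma_2(\tau)^{-1/2}$ and $T=\Sigma_2(\tau)^{1/2}\Sigma_1(\sigma)^{-1/2}$, it gives $\delta(\tau)\ge\delta_0-t(\tau)$.

Thus $\delta(\tau)\ge\delta_0/2+|t(\tau)-\delta_0/2|$. The number of $\tau\in\mathcal T$ with $n\le t(\tau)<n+1$ is $\lesssim(1+n)^{L-1}$. Therefore
$$P(E_1)\lesssim e^{-\delta_0/4}\sum_{n\ge0}(1+n)^{L-1}e^{-|n-\delta_0/2|/2}\lesssim(1+\delta_0)^{L-1}e^{-\delta_0/4}.$$
Exchanging the classes leaves $\delta_0$ unchanged, so the same bound holds for $P(E_2)$.

*Comparison with $P^*$.* Since $\min(p_1,p_2)\le\sqrt{p_1p_2}$, we have $P^*\lesssim e^{-\delta_0/2}$. Together with $P^*\le1/2$, this gives $1+\delta_0\lesssim\log(1/P^*)$.

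Both densities have the same maximum $c_\sigma=(2\pi)^{-L/2}\prod_j\sigma_j^{-1}$. Hence
$$2P^*\ge\frac1{c_\sigma}\int p_{1,\sigma}p_{2,\sigma}=\frac{e^{-\Delta^2/2}\prod_j\sigma_j}{\det(\Sigma_1+\Sigma_2)^{1/2}}\asymp e^{-\Delta^2/2-\delta_0/2}.$$
So $e^{-\delta_0/4}\lesssim e^{\Delta^2/4}\sqrt{P^*}$, and (8) follows. ∎

### B. Volume Estimates and Proof of Lemma 1

From now on, place the origin at $x_0$. For $M\le m$, the distance $d_i^M(x)$ is then the norm of the projection of $x$ on $N_i^M$. For $a\in\mathcal A$, define
$$B_i(a)=\{x:\|x\|\le1,\ d_i^M(x)\le e^{-a_M}\text{ for }M\le m\}.$$

*Volumes.* The Bruhat decomposition [12, Ch. 2] writes any invertible matrix as a product of an upper triangular matrix, a permutation matrix, and another upper triangular matrix. Applied to $(e_{1,j}^Te_{2,k})_{j,k}$, it gives a basis $v_1,\dots,v_L$ and a permutation $\omega$ such that, for all $k$ and $l$,
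$$N_1^k=\operatorname{span}\{v_j:j\le k\},\qquad N_2^l=\operatorname{span}\{v_j:\omega(j)\le l\}.$$
In particular, $g(k,l)=\#\{j:j\le k\text{ or }\omega(j)\le l\}$.

Let $y_j=v_j^Tx$. By equivalence of norms, for $M\le m$,
$$d_1^M\asymp\max_{j\le M}|y_j|,\qquad d_2^M\asymp\max_{\omega(j)\le M}|y_j|,\qquad\|x\|\asymp\max_j|y_j|.$$
Since $a,b\in\mathcal A$ are nonincreasing, $B_1(a)\cap B_2(b)$ lies between two constant multiples of the box $\{|y_j|\le e^{-\max(a_j,b_{\omega(j)})}\text{ for all }j\}$. Writing $k_a(t)=\#\{M:a_M>t\}$, we obtain

$$\begin{gathered}\operatorname{Vol}(B_1(a)\cap B_2(b))\asymp e^{-V(a,b)},\\ V(a,b)=\sum_{j=1}^L\max(a_j,b_{\omega(j)})=\int_0^\infty g(k_a(t),k_b(t))\,dt.\end{gathered} \tag{15}$$

Also $f[a]=\int_0^\infty f(k_a(t))\,dt$. Hence $V(a,a)=|a|+D[a]$ and $h_\xi[a]=|a|+\xi D[a]$.

*Densities.* Assumption 2 gives $\prod_j\sigma_j^{-1}\asymp e^{|a|}$. On $B_i(a)$, we have $q_{i,\sigma}\le m+(1+\|\mu_i\|)^2/\sigma_*^2$, so $p_{i,\sigma}\gtrsim e^{|a|}$ there.

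For arbitrary $x$, let $n_i(x)$ be the least integer $n\ge1$ with $x\in nB_i(a)$. By (14) and $\|x\|\le\|\mu_i\|+\sqrt{q_{i,\sigma}}$, we have $n_i\le1+\|\mu_i\|+\sqrt{q_{i,\sigma}}$. Thus $p_{i,\sigma}\lesssim e^{|a|-n_i}$.

If $\Omega$ is a cone, then $\operatorname{Vol}(\Omega\cap nB_i(a))=n^L\operatorname{Vol}(\Omega\cap B_i(a))$. Summing over $n$ gives
$$P(X\in\Omega\mid C_i)\lesssim e^{|a|}\operatorname{Vol}(\Omega\cap B_i(a)). \tag{16}$$

*The Bayes error.* The lower density bound gives $P^*\gtrsim e^{|a|-V(a,a)}$. Conversely, $\min(p_{1,\sigma},p_{2,\sigma})\lesssim e^{|a|-\max(n_1,n_2)}$, and
$$\{\max(n_1,n_2)\le n\}=n\,(B_1(a)\cap B_2(a)).$$
Summing over $n$ gives $P^*\lesssim e^{|a|-V(a,a)}=e^{-D[a]}$. ∎

### C. Proof of Theorem 2

*Part c.* Taking $k=l$ with $D(k)>0$ in (5) forces $\xi\le1$. For $k\le l$,
$$g(k,l)\ge g(k,k),\qquad g(k,l)\ge g(l,l)-(l-k),\qquad 2g(k,l)\ge2l.$$
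Adding these gives $4g(k,l)\ge2(k+l)+D(k)+D(l)$. The case $k\ge l$ is symmetric. This is (5) with $\xi=p=1/2$. By compactness, $\xi^*$ exists and lies in $[1/2,1]$.

Let $\alpha_M$, $\beta_M$, and $c_M$ be the amounts by which $g(M,M-1)$, $g(M-1,M)$, and $g(M,M)$ exceed $g(M-1,M-1)$. Then
$$\alpha_M,\beta_M\in\{0,1\},\qquad\max(\alpha_M,\beta_M)\le c_M\le\alpha_M+\beta_M.$$
Condition (9) says that $\alpha_M=\beta_M$ for every $M$.

Suppose that (5) holds with $\xi=1$. Since $h_1(k)=g(k,k)$, it gives $\alpha_M\ge pc_M$ and $\beta_M\ge(1-p)c_M$. At the first $M$ with $N_1^M\ne N_2^M$, we have $c_M=2$, which forces $p=1/2$. For any $M$, if one of $\alpha_M,\beta_M$ equals 1, then $c_M\ge1$, so both are positive. This proves (9).

Conversely, (9) gives $\beta_M\ge c_M/2$. For $k<M$,
$$g(k,M)-g(k,M-1)\ge\beta_M,$$
because a vector outside $N_1^{M-1}+N_2^{M-1}$ is also outside $N_1^k+N_2^{M-1}$. Summing over $k<M\le l$ gives $g(k,l)\ge(g(k,k)+g(l,l))/2$. The case $k>l$ is symmetric. Hence (5) holds with $\xi=1$ and $p=1/2$.

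*Part a.* Write $h=h_{\xi^*}$. Since $D(M)-D(M-1)\ge-1$ and $\xi^*\le1$, all $w_M$ are nonnegative. Also $w_1\ge1$.

Let $\Omega$ be the cone on which the score (6) of class 2 is at most that of class 1. For $x\in\Omega\cap B_1(a)$, the numbers $b_M=-\log d_2^M(x)$ form a vector $b\in\mathcal A$ with $h[b]\ge h[a]$. Multiply $b$ by a factor in $[0,1]$ to obtain equality, and then round its entries down. This produces an integer vector $b\in\mathcal A$ such that
$$x\in B_2(b),\qquad h[a]-h(m)\le h[b]\le h[a].$$

All entries of such a vector are at most $h[a]\lesssim a_1$. Given $b_2,\dots,b_m$, there are boundedly many choices for $b_1$. The number of these vectors is therefore $\lesssim(1+a_1)^{m-1}$.

For each of them, integrating (5) in (15) gives
$$V(a,b)\ge p\,h[a]+(1-p)h[b]\ge h[a]-h(m).$$
By (15) and (16),
$$P(E_1)\lesssim(1+a_1)^{m-1}e^{|a|-h[a]}=(1+a_1)^{m-1}e^{-\xi^*D[a]}.$$
The same argument applies to $P(E_2)$, and Lemma 1 completes the proof.

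*Part b.* Write $h=h_\xi$. For every $p\in[0,1]$, some pair $(k,l)$ violates (5). By the minimax theorem for finite games, there is a random pair $(k,l)$ with
$$\eta:=\min\{\mathbb Eh(k),\mathbb Eh(l)\}-\mathbb Eg(k,l)>0.$$
Set $a_M=\Pr(k\ge M)$ and $b_M=\Pr(l\ge M)$. Then $h[a]=\mathbb Eh(k)$, $h[b]=\mathbb Eh(l)$, and
$$\mathbb Eg(k,l)=\sum_j\Pr\big(k\ge j\text{ or }l\ge\omega(j)\big)\ge V(a,b).$$

Let $t=\log(1/\varepsilon)$, and let $\sigma,\sigma'$ be the spectra constructed from $ta,tb$. Their smallest entries are at least $\varepsilon$. Every classifier satisfies

$$\frac{P_e(\sigma)}{P^*(\sigma)^\xi}+\frac{P_e(\sigma')}{P^*(\sigma')^\xi}\ge\frac12\int\min\Big\{\frac{p_{1,\sigma}}{P^*(\sigma)^\xi},\frac{p_{2,\sigma'}}{P^*(\sigma')^\xi}\Big\}. \tag{17}$$

On $B_1(ta)\cap B_2(tb)$, the integrand is $\gtrsim e^{t\min(h[a],h[b])}$, with a constant that may also depend on $\xi$. This set has volume $\asymp e^{-tV(a,b)}$. The integral is therefore $\gtrsim e^{t\eta}=\varepsilon^{-\eta}$. ∎

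### D. Proof of Theorem 3

By (3), the coordinates $z=(e_{1,j}^Tx)_{j\le m}$ and $z'=(e_{2,j}^Tx)_{j\le m}$ can be completed to a linear coordinate system $(z,z',z'')$.

*Upper bound.* The function $\psi_r$ is the distribution function of a product of $r$ independent uniform variables on $[0,1]$. Its derivative is $\log^{r-1}(1/t)/(r-1)!$, so it is increasing and concave.

Under class 1 and given $z$, the vector $z'$ is Gaussian with covariance at least $cI$, for a constant $c>0$. Indeed, the variances on $(N_1^m)^\perp$ are at least $\sigma_*^2$, and projection on that space is injective on $N_2^m$. We may thus represent $z'$, given $z$, as a random shift plus independent $\mathcal N(0,cI)$ noise.

Condition on the shift as well. The $|z'_j|$ are then independent, with continuous distribution functions $F_j(t)\le Ct$ for a constant $C\ge1$. The variables $U_j=F_j(|z'_j|)$ are independent and uniform, and $\min(1,|z'_j|)\ge U_j/C$. Hence
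$$G_{2,J}\ge C^{-m}\prod_s\Big(\max_{j_{s-1}<j\le j_s}U_j\Big)^{j_s-j_{s-1}}.$$
The factors in this product are independent and uniform. By concavity, $\psi_{|J|}(G_{2,J})$ is at least $C^{-m}$ times a uniform variable. A union bound over $J$ gives
$$P(T_2\le t\mid z)\le(2C)^mt.$$
Since $T_1$ is a function of $z$, it follows that $P(E_1)\lesssim\mathbb ET_1$.

If the spectrum has no gap, then $|a|\le m^2$, so $P^*\asymp1$ and the bound is trivial. Otherwise, let $J$ be its set of gaps. We have $a_j\le a_{j_s}+m$ for $j_{s-1}<j\le j_s$, and $a_j\le m$ beyond the last gap. Thus
$$\sum_s(j_s-j_{s-1})a_{j_s}\ge|a|-m^2.$$
By (14) and $q_{1,\sigma}\sim\chi_L^2$, this gives $\mathbb EG_{1,J}\lesssim e^{-|a|}$. Jensen's inequality and concavity now yield
$$\mathbb ET_1\le\psi_{|J|}(\mathbb EG_{1,J})\lesssim\psi_{|J|}(e^{-|a|})\le(1+|a|)^{r-1}e^{-|a|}.$$
Finally, $|a|\le m\log(1/\varepsilon)$ and $P^*\asymp e^{-|a|}$. Class 2 is symmetric.

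*Lower bound.* Choose $0<\gamma\le m^{-1/2}$ such that $\|(z,z',z'')\|_\infty\le\gamma$ implies $\|x\|\le1$. For $a,b\in\mathcal A$, let
$$Z_a=\{z:\gamma e^{-a_j-1}<|z_j|\le\gamma e^{-a_j}\text{ for all }j\},$$
$$Q(a,b)=\{x:z\in Z_a,\ z'\in Z_b,\ \|z''\|_\infty\le\gamma\}.$$
On $Q(a,b)$, for $j\le m$,
$$\gamma e^{-a_j-1}<d_1^j\le\sqrt m\,\gamma e^{-a_j},\qquad d_2^j\le\sqrt m\,\gamma e^{-b_j}. \tag{18}$$
Hence $Q(a,b)\subseteq B_1(a)\cap B_2(b)$. Its volume is $\asymp e^{-|a|-|b|}$, and the cells belonging to distinct integer pairs $(a,b)$ are disjoint.

Let $n=\lfloor\log(1/\varepsilon)\rfloor$. Consider the integer vectors $a\in\mathcal A$ with $|a|=n$ and $a_j=0$ for $j>r$. Their spectra lie in $\mathcal S_r(\varepsilon)$, and their number is
$$\nu\ge\frac1{r!}\binom{n+r-1}{r-1}\gtrsim(1+n)^{r-1}.$$
Summing the errors of a fixed classifier over these spectra gives
$$2\sum_aP_e(a)\gtrsim e^n\sum_{a,b}\big[\operatorname{Vol}(Q(a,b)\cap\Omega_2)+\operatorname{Vol}(Q(a,b)\cap\Omega_1)\big]\gtrsim\nu^2e^{-n}.$$
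The first term in brackets counts class 1 errors at spectrum $a$, and the second counts class 2 errors at spectrum $b$. One of these spectra therefore has $P_e\gtrsim\nu e^{-n}\asymp\nu P^*$. ∎

### E. Proof of Theorem 4

*Upper bound.* Let $\Omega$ be the cone on which (11) holds with $\le$ in place of $<$. Take $x\in\Omega\cap B_1(a)$, and let the minimum in (11) equal $-u$, attained at $M$. Then $u\ge0$ and $\log\rho_j\le u$ for $\ell\le j\le m$.

Since $d_2^j$ is nondecreasing in $j$,
$$d_2^j\le e^{u-a_{\max(j,\ell)}}\quad(j\le m),\qquad d_2^j\le e^{-u-a_M}\quad(j\le M).$$
Also $d_2^j\le\|x\|\le1$. Hence $x\in B_2(b^{M,u})\subseteq e\,B_2(b^{M,\lfloor u\rfloor})$.

Under (3), $V(a,b)=|a|+|b|$. Moreover, $|b^{M,n}|\ge\max(F(a),n)$. By (15) and (16),
$$P(E_1)\lesssim\sum_{n\ge0}e^{-\max(F(a),n)}\lesssim(1+F(a))e^{-F(a)}.$$
Class 2 is symmetric.

*Lower bound.* Let $(M,u)$ attain $F(a)$. Form $b$ by adding $2+\frac12\log m$ to every entry of $b^{M,u}$. By (18), on $Q(a,b)$,
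$$\log\rho_M\le-u-1,\qquad\log\rho_j\le u-1\quad(\ell\le j\le m).$$
Thus (11) holds throughout this cell, and $P(E_1)\gtrsim e^{-|b|}\asymp e^{-F(a)}$. This proves (12).

*One gap.* The function $F$ is positively homogeneous, so take $a$ to consist of $k$ ones followed by zeros. If $k<\ell$, then $b^{\ell,0}=0$. Suppose that $k\ge\ell$.

- For $M\le k$, we have $|b^{M,u}|=M(1+u)+(k-M)(1-u)_+$. Its minimum over $u$ is $\min(k,2M)$, which is smallest at $M=\ell$.
- For $M>k$, which requires $k<m$, we have $|b^{M,u}|=k\max(u,1-u)+(M-k)u$. Its minimum is $(k+1)/2$, attained at $M=k+1$ and $u=1/2$.

Since $(k+1)/2\le k$, these cases give (13).

*The guaranteed fraction.* If $\ell>1$, taking $k=1$ gives the fraction 0. If $\ell=1$, taking $k=m$ gives $2/m$. It remains to show that, for $\ell=1$, every $b=b^{M,u}$ has $|b|\ge2|a|/m$.

If $M\le2$, the terms in $u$ cancel to give $b_1+b_2\ge a_1+a_2$. If $M\ge4$, then $b_1+b_3\ge a_1$ and $b_2+b_4\ge a_2$. In both cases, $|b|\ge a_1+a_2\ge2|a|/m$.

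If $M=3$, then $b_1+b_3\ge a_1+a_3$ and $b_2\ge(a_2+a_3)/2$. Since $a_1\ge a_2$,
$$|b|\ge a_1+\tfrac12a_2+\tfrac32a_3\ge\tfrac34(a_1+a_2+a_3)\ge\frac{9|a|}{4m}\ge\frac{2|a|}m.\qquad∎$$
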